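# Sharp conditional Rényi entropy power inequalities of order between 1/2 and 1 for quantum additive noise channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the conditional entropy power inequality for quantum additive noise channels to the sandwiched Rényi entropies and find the optimal constants. The output order is any $r\in[1/2,1)$, and the two input orders are tied to it by Young's relation. The signal and its quantum memory are assumed independent of the noise and its memory, and no energy or entropy bound is needed. If the memory of the noise is trivial or classical, the optimal constant is that of the classical reverse Young inequality, which strictly exceeds the constant of the entropy power inequality. If that memory may be quantum, the optimal constant is that of the entropy power inequality. The theorem of De Palma and Huber for conditionally independent inputs follows in the limit $r\to1$. For every $r\in(1,\infty)$, we show that the classical constant fails with one qubit of memory.

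## 1 Introduction

The entropy power inequality quantifies how much independent noise increases entropy. For independent random variables $X,Y$ in $\mathbb R^{2n}$ and $0<\lambda<1$, its linear form is
$$S(X+Y)\ge\lambda S(X)+(1-\lambda)S(Y)+n\,h(\lambda),$$
where $h(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$.

This is the endpoint of a family of inequalities for the Rényi entropies $S_\alpha$. Given $r>0$, $r\ne1$, we use throughout the notation
$$\gamma=\frac1r-1,\qquad u=\lambda\gamma,\qquad v=(1-\lambda)\gamma,\qquad p=\frac1{1+u},\qquad q=\frac1{1+v},\tag{1}$$
so that $1/p+1/q=1+1/r$. The sharp Young inequality ($r>1$) and its reverse ($r<1$) [1, 2] can be written as [3]
$$S_r(X+Y)\ge\lambda S_p(X)+(1-\lambda)S_q(Y)+n\,c(r,\lambda),$$
where
$$c(r,\lambda)=h(\lambda)+\frac{\psi(\gamma)-\psi(u)-\psi(v)}{\gamma},\qquad\psi(z)=(1+z)\log(1+z).\tag{2}$$
Since $\psi$ is strictly convex and $\psi(0)=0$, we have $c(r,\lambda)>h(\lambda)$ for $r<1$. Moreover, $c(r,\lambda)\to h(\lambda)$ as $r\to1$.

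A quantum additive noise channel displaces an $n$-mode bosonic system $A$ by a random vector $R$ with density $f$. Its output $C$ is described by Werner's convolution [4],
$$f\star\rho=\int f(\xi)\,D(\xi)\rho D(\xi)^\dagger\,\frac{\mathrm d^{2n}\xi}{(2\pi)^n}.$$
Huber, König and Vershynina gave an entropy power inequality for this operation [5]. De Palma and Huber [6] allowed a quantum memory $M$. For inputs of finite energy with $S(M)<\infty$ and $I(A:R|M)=0$, they proved
$$S(C|M)\ge\lambda S(A|M)+(1-\lambda)S(R|M)+n\,h(\lambda).\tag{3}$$
Optimizing over $\lambda$ gives $e^{S(C|M)/n}\ge e^{S(A|M)/n}+e^{S(R|M)/n}$.

Related inequalities with quantum memory hold for the beam splitter [7], for two classical variables [8], for correlated inputs [9], and for general linear mixing of modes [10]. All of them concern the von Neumann entropy. For the beam splitter without memory, recent preprints prove the entropy photon-number inequality [11] and the sharp Young inequality with exponents above one [12]. We are not aware of an earlier Rényi version of (3) with quantum memory, or of a sharp reverse Young inequality for $f\star\rho$.

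### 1.1 Our contribution

Let the input state be $\rho_{AM_1}\otimes\rho_{RM_2}$, put $M=M_1M_2$, and let $1/2\le r<1$. In Theorem 4 we prove, for the sandwiched conditional Rényi entropies,
$$S_r(C|M)\ge\lambda S_p(A|M_1)+(1-\lambda)S_q(R|M_2)+n\begin{cases}c(r,\lambda)&\text{if $M_2$ is trivial or classical,}\\ h(\lambda)&\text{for arbitrary $M_2$.}\end{cases}$$
In both cases $A$ may be arbitrarily entangled with $M_1$.

Both constants are optimal for every $n$, $r$ and $\lambda$ (Theorem 5). Quantum side information on the signal alone therefore leaves the classical constant intact, whereas quantum side information on the noise lowers it. This difference disappears at order one. The constant $c(r,\lambda)$ fails for every $r\in(1,\infty)$ (Theorem 6).

Every state covered by (3) is a direct sum of product states of the above form. Theorem 4 applies to each summand, and the limit $r\to1$ returns (3) (Theorem 7).

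To obtain the constant $c(r,\lambda)$, we adapt the scalar heat flow of Bennett and Bez [13] to matrix-valued densities. The main new ingredient is a Stam inequality relating different Rényi orders, which we derive from a convexity theorem of Carlen and Lieb [14]. The constant $h(\lambda)$ is obtained from De Palma's order-one inequality for classical variables [8], using the pinching and variational methods of [15, 16]. A transfer lemma then turns both results into statements about bosonic systems.

Section 2 fixes the notation. Sections 3 and 4 treat the heat flow, and Section 5 treats noise with a quantum memory. The main theorem is proved in Section 6 and its optimality in Section 7. Section 8 contains two applications.

## 2 Preliminaries

Hilbert spaces are separable. On $\mathbb R^d$ we write $\mathrm dx$ for the Lebesgue measure divided by $(2\pi)^{d/2}$, and $|\Omega|$ for the corresponding volume. The Gaussian densities $g_s(x)=s^{-d/2}e^{-|x|^2/2s}$ satisfy $g_s*g_t=g_{s+t}$. With $\gamma_\alpha=1/\alpha-1$,
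$$\log\|g_s\|_\alpha=\tfrac d2\big(\gamma_\alpha\log s+\psi(\gamma_\alpha)\big).\tag{4}$$

The displacement operators satisfy $D(\xi)D(\eta)=D(\xi+\eta)$ up to a phase. The coherent states $|\xi\rangle=D(\xi)|0\rangle$ have overlaps $|\langle\xi|\eta\rangle|^2=g_1(\xi-\eta)$. For every state $\tau$ on $AM$ we have, in the weak sense,
$$\int D(\xi)\,\tau\,D(\xi)^\dagger\,\mathrm d\xi=\mathbb 1_A\otimes\tau_M.\tag{5}$$

A *density with memory $M$* is an integrable function $F$ from $\mathbb R^d$ to the positive trace class operators on $M$. It need not be normalized. We set
$$(F*G)(x)=\int F(x-y)\otimes G(y)\,\mathrm dy,\qquad G\star\rho=\int D(\xi)\rho D(\xi)^\dagger\otimes G(\xi)\,\mathrm d\xi .$$

**Definition 1** (Sandwiched conditional Rényi entropy [17]). Let $1/2\le\alpha<1$. For trace class $\rho\ge0$ and bounded $B\ge0$, put
$$Q_\alpha(\rho|B)=\operatorname{tr}\big(B^{\gamma_\alpha/2}\rho B^{\gamma_\alpha/2}\big)^\alpha=\operatorname{tr}\big(\rho^{1/2}B^{\gamma_\alpha}\rho^{1/2}\big)^\alpha\in[0,\infty].$$
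For a density, put $Q_\alpha(F|B)=\int Q_\alpha(F(x)|B)\,\mathrm dx$. With suprema over the states $\sigma$ of the memory, define
$$N_\alpha(\rho_{AM})=\sup_\sigma Q_\alpha(\rho_{AM}|\mathbb 1_A\otimes\sigma)^{1/\alpha},\qquad N_\alpha(F)=\sup_\sigma Q_\alpha(F|\sigma)^{1/\alpha}.$$
For normalized states, $S_\alpha(\,\cdot\,|M)=\gamma_\alpha^{-1}\log N_\alpha\in(-\infty,\infty]$.

Since $0<\gamma_\alpha\le1$, the map $B\mapsto B^{\gamma_\alpha}$ is operator monotone and operator concave. The map $T\mapsto\operatorname{tr}T^\alpha$ is monotone, concave, subadditive, and lower semicontinuous in trace norm. This gives the following properties.

- **(P1)** $Q_\alpha(\rho|B)$ is increasing in both arguments and subadditive in $\rho$. It is homogeneous of degree $\alpha$ in $\rho$ and of degree $1-\alpha$ in $B$.
- **(P2)** It is concave in $B$, also under continuous mixtures.
- **(P3)** It is lower semicontinuous under bounded strong convergence of $B$.

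We use three results from the literature.

- **(CL)** [14, Theorem 1.1] For $1\le a\le2$ and any matrix $V$, the map $T\mapsto\operatorname{tr}(V^\dagger T^aV)^{1/a}$ is convex on positive matrices. Rectangular $V$ is covered by padding with zeros.
- **(DP)** [8, Theorem 15] Let $X,Y$ be random variables in $\mathbb R^d$ with densities and finite second moments, correlated with a finite-dimensional quantum system $M$. Suppose that the conditional state of $M$ is continuous in $(x,y)$ and that $I(X:Y|M)=0$. Then $S(X+Y|M)\ge\lambda S(X|M)+(1-\lambda)S(Y|M)+\frac d2h(\lambda)$.
- **(ALT)** [18] For $T,B\ge0$ and $0<\alpha\le1$, $\operatorname{tr}(B^{1/2}TB^{1/2})^\alpha\ge\operatorname{tr}B^{\alpha/2}T^\alpha B^{\alpha/2}$.

By (ALT), and Jensen's inequality in the eigenbases of $\rho_{AM}$ and $\rho_M$,
$$Q_\alpha(\rho_{AM}|\mathbb 1\otimes\rho_M)\ge\operatorname{tr}\rho_{AM}^\alpha\rho_M^{1-\alpha}\ge e^{(1-\alpha)S(A|M)}.$$
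Hence
$$S_\alpha(A|M)\ge S(A|M)\tag{6}$$
whenever $A$ has finite energy and $S(M)<\infty$. The same argument applies when $A$ is replaced by a classical variable with finite second moments and finite entropy.

The next lemma is the version we need of a known fixed-point characterization; compare [15].

**Lemma 1** (Optimal memory state). *Let $\dim M<\infty$. Suppose that $F$ lies between two positive multiples of $\zeta\mathbb 1$, where $\zeta\ge0$ is a bounded, compactly supported function with positive integral. Then $N_\alpha(F)$ is attained at an invertible state. An invertible state $\sigma$ attains it if and only if*
$$\int\big(\sigma^{\gamma_\alpha/2}F(x)\sigma^{\gamma_\alpha/2}\big)^\alpha\mathrm dx\ \propto\ \sigma.\tag{7}$$
*In particular, $N_\alpha(F^{\otimes k})=N_\alpha(F)^k$.*

*Proof.* In the variable $B=\sigma^{\gamma_\alpha}$, we maximize the continuous concave function $\Phi(B)=\int\operatorname{tr}(F^{1/2}BF^{1/2})^\alpha$ on the compact convex set $\{B\ge0:\operatorname{tr}B^{1/\gamma_\alpha}\le1\}$.

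Suppose that $B$ has a nonzero kernel, with projection $P$. Adding a small $\varepsilon P$ decreases no ordered eigenvalue of $F^{1/2}BF^{1/2}$, and raises the smallest one from zero to at least a constant times $\varepsilon\zeta(x)$. Thus $\Phi$ gains at least a constant times $\varepsilon^\alpha$, while renormalizing costs $O(\varepsilon)$. So maximizers are invertible.

At an invertible $B$, the gradient of $\Phi$ is $\alpha B^{-1/2}\big[\int(B^{1/2}FB^{1/2})^\alpha\big]B^{-1/2}$, and the gradient of the constraint is proportional to $B^{1/\gamma_\alpha-1}$. The Lagrange condition is therefore (7), and it is sufficient by concavity. Finally, (7) is preserved by tensor powers. ∎

We call a density *simple* if its memory is finite-dimensional, it is continuous and positive definite on a closed cube, and it vanishes outside that cube.

**Lemma 2** (Reduction to simple densities). *Let $p,q,r\in[1/2,1)$ and $K>0$. If $N_r(F*G)\ge K\,N_p(F)N_q(G)$ for all simple densities on $\mathbb R^d$, then the same holds for all densities. This remains true if $G$ is restricted throughout to be scalar.*

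*Proof.* By (P3), the suprema defining $N_p(F)$ and $N_q(G)$ can be taken over states of finite rank. By monotone convergence, they are therefore approached by compressing the memories to finite-dimensional subspaces and restricting the densities to cubes. Neither operation increases $N_r(F*G)$.

In finite dimension, (P1) gives
$$|N_\alpha(F)^\alpha-N_\alpha(F')^\alpha|\le\dim M\int\|F(x)-F'(x)\|_\infty^\alpha\,\mathrm dx .$$
So $N_\alpha$ is $L^1$-continuous on densities supported in a fixed cube. Convolution is also $L^1$-continuous, and simple densities are dense. ∎

## 3 Rényi Fisher information

In Sections 3–6 we fix $1/2\le r<1$ and $0<\lambda<1$, with the notation (1).

**Definition 2.** Let $Z$ be a positive definite matrix with eigenvalues $z_j$, and let $X$ be Hermitian. In an eigenbasis of $Z$, put
$$J_\alpha(Z;X)=\sum_{j,k}|X_{jk}|^2\,\frac{z_k^{\alpha-1}-z_j^{\alpha-1}}{z_j-z_k},$$
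where the quotient is extended by continuity to $z_j=z_k$.

For a smooth curve of positive definite matrices, the divided-difference formula for derivatives of matrix functions gives
$$\frac1\alpha(\operatorname{tr}Z^\alpha)''=\big(\operatorname{tr}Z^{\alpha-1}Z'\big)'=\operatorname{tr}Z^{\alpha-1}Z''-J_\alpha(Z;Z').\tag{8}$$

**Lemma 3** (Comparison of orders). *Let $\mu$ be a positive measure, let $W$ and $\omega_y$ be positive definite matrices, and let $X_y$ be Hermitian. Suppose that*
$$Z_m=\int W\,\frac{\mathrm d^m}{\mathrm d\varepsilon^m}(\omega_y+\varepsilon X_y)^{1/p}\Big|_{\varepsilon=0}W\,\mathrm d\mu(y),\qquad m=0,1,2,$$
*converge absolutely, and that $Z_0>0$. Then*
$$\frac{\operatorname{tr}Z_0^{r-1}Z_2}{1-p}\ge\frac{J_r(Z_0;Z_1)}{1-r}.$$

*Proof.* The triple $(Z_0,Z_1,Z_2)$ is a limit of finite positive combinations of values of its integrand. By continuity, we may assume that $\mu$ has finite support.

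Put $Z(\varepsilon)=\sum_y\mu_yW(\omega_y+\varepsilon X_y)^{1/p}W$ and $E=Z_0^{(r/p-1)/2}$. Apply (CL) with $a=1/p$, with $T=\bigoplus_y(\omega_y+\varepsilon X_y)$, and with $V$ the block column whose entries are $\sqrt{\mu_y}\,WE$. It shows that $\operatorname{tr}(EZ(\varepsilon)E)^p$ is convex near $\varepsilon=0$. Since $EZ_0E=Z_0^{r/p}$ and $E(EZ_0E)^{p-1}E=Z_0^{r-1}$, identity (8) yields
$$\operatorname{tr}Z_0^{r-1}Z_2\ge J_p\big(Z_0^{r/p};EZ_1E\big).$$

For eigenvalues $z_j\ge z_k$ of $Z_0$, let $\theta=\frac r2\log(z_j/z_k)$. The coefficients of $|(Z_1)_{jk}|^2$ in $J_p(Z_0^{r/p};EZ_1E)$ and in $J_r(Z_0;Z_1)$ are, respectively,
$$(z_jz_k)^{r/2-1}\frac{\sinh u\theta}{\sinh(1+u)\theta}\qquad\text{and}\qquad(z_jz_k)^{r/2-1}\frac{\sinh\gamma\theta}{\sinh(1+\gamma)\theta}.$$
Let $\ell(z)=\log(\sinh z/z)$. As $1-p=u/(1+u)$ and $1-r=\gamma/(1+\gamma)$, it remains to check that
$$\ell(u\theta+\theta)-\ell(u\theta)\le\ell(\gamma\theta+\theta)-\ell(\gamma\theta).$$
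This holds because $u<\gamma$ and $\ell''(z)=z^{-2}-\sinh^{-2}z>0$. ∎

### 3.1 Stam inequality

Let $F$ and $f$ be simple densities on $\mathbb R^d$, with $f$ scalar and $N_p(F)=\|f\|_q=1$. Let $\sigma$ be an optimal state for $F$, and put $\omega=(\sigma^{u/2}F\sigma^{u/2})^p$. By Lemma 1,
$$\int\omega(x)\,\mathrm dx=\sigma.\tag{9}$$
With $s_1=u(1+u)$, $s_2=v(1+v)$ and $W=\sigma^{v/2}$, define for $t>0$
$$\omega_t=g_{s_1t}*\omega,\qquad U_t=\omega_t^{1/p},\qquad f_t=(g_{s_2t}*f^q)^{1/q},$$
$$H_t=W(f_t*U_t)W,\qquad\phi(t)=\int\operatorname{tr}H_t(x)^r\,\mathrm dx .$$

Let $\Gamma_i=\frac{\mathrm d^2}{\mathrm d\varepsilon^2}(\omega_t+\varepsilon\partial_i\omega_t)^{1/p}\big|_{\varepsilon=0}$, and write $\langle X\rangle=\int\operatorname{tr}[H_t^{r-1}WXW]\,\mathrm dx$. The roles of the Fisher informations of the output and of the two inputs are played by
$$I=\sum_i\int J_r(H_t;\partial_iH_t)\,\mathrm dx,\qquad I_1=\sum_i\langle f_t*\Gamma_i\rangle,\qquad I_2=\sum_i\Big\langle\frac{(\partial_if_t)^2}{f_t}*U_t\Big\rangle .$$

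**Lemma 4** (de Bruijn identity). *For $t>0$ these integrals converge, $I=\int\operatorname{tr}H_t^{r-1}\Delta H_t\,\mathrm dx$, and*
$$\phi'(t)=\frac r2\big[(s_1+s_2)I-s_1I_1-v^2I_2\big].$$

*Proof.* All bounds below are uniform for $t$ in a compact subset of $(0,\infty)$. Let $\Omega$ be the cube supporting $F$, and put $\chi_t=g_{s_1t}*1_\Omega$ and $k_t=f_t*\chi_t^{1/p}$. The functions $\chi_t$, $f_t$ and $k_t$ have Gaussian upper bounds. The matrices $\omega_t/\chi_t$ and $H_t/k_t$ stay in a compact set of positive definite matrices.

Differentiating the heat kernel shows that each derivative of $\omega_t$ is bounded by a polynomial times $\chi_t$. By homogeneity and smoothness of the matrix power, $\Gamma_i$ and the derivatives of $U_t$ are bounded by polynomials times $\chi_t^{1/p}$. Likewise, the derivatives of $f_t$ are bounded by polynomials times $f_t$.

The convolutions in $I_1,I_2$, and the derivatives $\partial_tH_t$, $\partial_iH_t$, $\partial_i^2H_t$, are therefore bounded, for some $m$, by
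$$\mathrm{const}\int f_t(y)\chi_t(x-y)^{1/p}(1+|y|+|x-y|)^m\,\mathrm dy\le\mathrm{const}\cdot k_t(x)^{1-r/4}.$$
The last step is Hölder's inequality together with the Gaussian bounds. It follows that all integrands in the statement, as well as $\partial_t\operatorname{tr}H_t^r$ and $\partial_i\operatorname{tr}H_t^r$, are $O(k_t^{r/2})$. We may thus differentiate under the integral, and integrating (8) gives the formula for $I$.

By the heat equation and the chain rule,
$$\partial_tU_t=\frac{s_1}2\Big(\Delta U_t-\sum_i\Gamma_i\Big),\qquad\partial_tf_t=\frac{s_2}2\Big(\Delta f_t-(1-q)\frac{|\nabla f_t|^2}{f_t}\Big).$$
Insert these into $\phi'=r\int\operatorname{tr}H_t^{r-1}\partial_tH_t$ and use $s_2(1-q)=v^2$. ∎

**Theorem 1** (Rényi Stam inequality). *For every $t>0$,*
$$(s_1+s_2)I\le s_1I_1+v^2I_2 .$$
*In particular, $\phi$ is nonincreasing.*

*Proof.* Fix $x$ and $i$, drop the index $t$, and denote $\partial_i$ by a prime. We apply Lemma 3 with
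$$\mathrm d\mu=f(y)\,\mathrm dy,\qquad\omega_y=\omega(x-y),\qquad X_y=b(y)\,\omega(x-y)+u\,\omega'(x-y),$$
where $b=pv\,f'/f$. Expanding
$$(\omega_y+\varepsilon X_y)^{1/p}=(1+\varepsilon b)^{1+u}\Big(\omega+\frac{\varepsilon u}{1+\varepsilon b}\,\omega'\Big)^{1+u},$$
we find that its first and second derivatives at zero are
$$v\frac{f'}fU+uU'\qquad\text{and}\qquad(1-p)\Big[s_1\Gamma_i+v^2\frac{f'^2}{f^2}U+2uv\frac{f'}fU'\Big].$$
Since $f'*U=f*U'=(f*U)'$ and $f'*U'=(f*U)''$, we obtain $Z_0=H$, $Z_1=\gamma H'$, and
$$\frac{Z_2}{1-p}=W\Big(s_1\,f*\Gamma_i+v^2\,\frac{f'^2}f*U\Big)W+2uv\,H''.$$

Integrate the conclusion of Lemma 3 over $x$ and sum over $i$. By Lemma 4,
$$s_1I_1+v^2I_2+2uv\,I\ge\frac{\gamma^2}{1-r}\,I=\gamma(1+\gamma)\,I .$$
The claim follows from $\gamma(1+\gamma)-2uv=s_1+s_2$. ∎

## 4 Universal scaling

Because of (9), the long-time limit of $\phi$ does not depend on the memory.

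**Lemma 5.** *We have $\lim_{t\to0}\phi(t)=Q_r(f*F|\sigma)$ and $\lim_{t\to\infty}\phi(t)^{1/r}=e^{d\gamma c(r,\lambda)/2}$.*

*Proof.* For $t\le1$, the functions $U_t$ and $f_t$ are dominated by a fixed Gaussian. As $t\to0$, they converge almost everywhere to $\sigma^{u/2}F\sigma^{u/2}$ and $f$. Dominated convergence, first in the convolution and then in $\phi$, gives the first limit.

Since $1/p+1/q=1+1/r$, the value of $\phi(t)$ is unchanged if we replace $\omega_t(x)$ by
$$t^{d/2}\omega_t(\sqrt t\,x)=\int g_{s_1}(x-y/\sqrt t)\,\omega(y)\,\mathrm dy$$
and rescale $f_t^q$ in the same way. For $t\ge1$ the rescaled functions are dominated by a fixed Gaussian. By (9), they converge to $g_{s_1}\sigma$ and $g_{s_2}$. The rescaled $H_t$ thus converges to $(g_{s_1}^{1/p}*g_{s_2}^{1/q})\,\sigma^{1/r}$, again under a fixed Gaussian bound.

Now $g_{s_1}^{1/p}=g_u/\|g_u\|_p$, $g_{s_2}^{1/q}=g_v/\|g_v\|_q$ and $\operatorname{tr}\sigma=1$. Hence, by (4),
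$$\lim_{t\to\infty}\phi(t)^{1/r}=\frac{\|g_\gamma\|_r}{\|g_u\|_p\|g_v\|_q}=e^{d\gamma c(r,\lambda)/2}.\qquad∎$$

**Theorem 2** (Reverse Young inequality with one quantum memory). *For every density $F$ on $\mathbb R^d$ with memory and every scalar density $f$,*
$$N_r(f*F)\ge e^{d\gamma c(r,\lambda)/2}\,N_p(F)\,\|f\|_q .$$

*Proof.* By Lemma 2 and homogeneity, we may work in the setting of Section 3.1. Theorem 1 and Lemma 5 give $N_r(f*F)^r\ge\phi(0^+)\ge\lim_{t\to\infty}\phi(t)$. ∎

## 5 Noise with a quantum memory

**Theorem 3** (Reverse Young inequality with two quantum memories). *For all densities $F,G$ on $\mathbb R^d$ with memories $M_1,M_2$,*
$$N_r(F*G)\ge e^{d\gamma h(\lambda)/2}\,N_p(F)\,N_q(G).$$

*Proof.* By Lemma 2 we may take $F$ and $G$ simple. For densities, write $D(\tau\|H)=\int\operatorname{tr}\tau(\log\tau-\log H)$.

**Inputs.** Let $\sigma$ be optimal for $F$, and let $\sigma^{\otimes k}=\sum_{j=1}^m\beta_jP_j$ be the decomposition into distinct eigenvalues. Then $m\le(k+1)^{\dim M_1}$ and $\beta_j\le1/\operatorname{tr}P_j$. The pinching inequality $F^{\otimes k}\le m\sum_jP_jF^{\otimes k}P_j$ gives
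$$N_p(F)^{pk}\le m^p\sum_j(\operatorname{tr}P_j)^{p-1}z_j,\qquad z_j=\int\operatorname{tr}(P_jF^{\otimes k}P_j)^p .$$
Choose the index $j$ with the largest summand. Let $\tilde F=P_jF^{\otimes k}P_j$, regarded as a simple density whose memory $\tilde M_1$ is the range of $P_j$. The state $\omega=\tilde F^p/z_j$ satisfies
$$u\,S(X|\tilde M_1)_\omega-D(\omega\|\tilde F)=\frac1p\log z_j-u\,S(\tilde M_1)_\omega\ge k\log N_p(F)-O(\log k),\tag{10}$$
because $S(\tilde M_1)\le\log\operatorname{tr}P_j$. In the same way we construct $\tilde G$ and a state $\eta$ on $Y\tilde M_2$ that satisfy (10) with $v,q,G$ in place of $u,p,F$.

**Output.** Put $H=\tilde F*\tilde G$, $\tau=\omega*\eta$ and $\tilde M=\tilde M_1\tilde M_2$. By (ALT), the Golden–Thompson inequality and the Gibbs variational principle,
$$\log N_r(H)\ge\frac1r\log\int\operatorname{tr}\exp\big(r\log H+(1-r)\log\tau_{\tilde M}\big)\ge\gamma\,S(X+Y|\tilde M)_\tau-D(\tau\|H).$$
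The integrals run over the interior of the common support of $H$ and $\tau$, where both are positive definite.

Joint convexity and homogeneity of the relative entropy give $D(\tau\|H)\le D(\omega\|\tilde F)+D(\eta\|\tilde G)$. The state $\omega\otimes\eta$ satisfies the hypotheses of (DP) in dimension $dk$, since its conditional states extend continuously outside the cubes. Combining (DP) with (10), we get
$$\log N_r(H)\ge k\log N_p(F)+k\log N_q(G)+\tfrac{dk}2\gamma h(\lambda)-O(\log k).$$

Finally, $H$ is a compression of $(F*G)^{\otimes k}$ to a subspace of the memory. Lemma 1 applies to $F*G$, so $N_r(H)\le N_r(F*G)^k$. Divide by $k$ and let $k\to\infty$. ∎

## 6 Entropy power inequality

We now replace the bosonic system by a classical variable that labels its displacements, and move the system itself into the memory. Let $\Omega_L=[-L,L]^{2n}$. For trace class $\rho\ge0$ on $AM$, define a density with memory $AM$ by
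$$\rho_L(x)=1_{\Omega_L}(x)\,D(x)^\dagger\rho D(x).$$

**Lemma 6** (Transfer). *For $1/2\le\alpha<1$, we have $N_\alpha(\rho_L)\le|\Omega_L|\,N_\alpha(\rho)$ and*
$$\lim_{L\to\infty}\frac{N_\alpha(\rho_L)}{|\Omega_L|}=N_\alpha(\rho).$$

*Proof.* **Upper bound.** For a state $\tau$ on $AM$, (P2), (5) and (P1) give
$$Q_\alpha(\rho_L|\tau)=\int_{\Omega_L}Q_\alpha\big(\rho\,\big|\,D(x)\tau D(x)^\dagger\big)\,\mathrm dx\le|\Omega_L|\,Q_\alpha\Big(\rho\,\Big|\,\frac{\mathbb 1\otimes\tau_M}{|\Omega_L|}\Big)\le|\Omega_L|^\alpha N_\alpha(\rho)^\alpha .$$

**Lower bound.** Fix a state $\sigma$ on $M$, and let $T=|\Omega_L|^{-1}\int_{\Omega_L}|y\rangle\langle y|\,\mathrm dy$. For $x$ in the interior of $\Omega_1$, the operators
$$B_{L,x}=|\Omega_L|\,D(Lx)\,T\,D(Lx)^\dagger=\int_{L(x+\Omega_1)}|y\rangle\langle y|\,\mathrm dy$$
increase strongly to $\mathbb 1_A$, by (5). Moreover,
$$\frac{Q_\alpha(\rho_L|T\otimes\sigma)}{|\Omega_L|^\alpha}=\frac1{|\Omega_1|}\int_{\Omega_1}Q_\alpha(\rho|B_{L,x}\otimes\sigma)\,\mathrm dx .$$
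By (P3) and Fatou's lemma, the lower limit of this expression is at least $Q_\alpha(\rho|\mathbb 1\otimes\sigma)$. Take the supremum over $\sigma$. ∎

**Theorem 4** (Conditional Rényi entropy power inequality). *Let $A$ be an $n$-mode bosonic system and $\rho_{AM_1}$ any state. Let the noise $R$ and its memory $M_2$ be described by a normalized density $G$ on $\mathbb R^{2n}$. Put $M=M_1M_2$ and $\rho_{CM}=G\star\rho_{AM_1}$. Let $1/2\le r<1$ and $0<\lambda<1$, with $p,q$ as in (1). Then*
$$\boxed{S_r(C|M)\ge\lambda S_p(A|M_1)+(1-\lambda)S_q(R|M_2)+n\,h(\lambda).}\tag{11}$$
*If $M_2$ is trivial, or more generally if all $G(\xi)$ are diagonal in a fixed orthonormal basis, then*
$$\boxed{S_r(C|M)\ge\lambda S_p(A|M_1)+(1-\lambda)S_q(R|M_2)+n\,c(r,\lambda).}\tag{12}$$

*Proof.* Write $\rho=\rho_{AM_1}$. Let $K=e^{n\gamma h(\lambda)}$ in general, and $K=e^{n\gamma c(r,\lambda)}$ if $G$ is scalar. We show, for $G$ not necessarily normalized, that
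$$N_r(G\star\rho)\ge K\,N_p(\rho)\,N_q(G).\tag{13}$$
By (P1) and monotone convergence, we may assume that $G$ is supported in some $\Omega_l$. The composition law of the displacements then gives, pointwise,
$$\rho_L*G\le(G\star\rho)_{L+l}.$$
By Theorem 3 or Theorem 2, and the upper bound of Lemma 6,
$$K\,N_p(\rho_L)\,N_q(G)\le N_r(\rho_L*G)\le|\Omega_{L+l}|\,N_r(G\star\rho).$$
Dividing by $|\Omega_L|$ and letting $L\to\infty$ proves (13). Taking logarithms and dividing by $\gamma$ gives (11), and (12) for trivial $M_2$.

For diagonal $G$, we use that $N_\alpha$ is additive over orthogonal blocks of the memory. Indeed, by (P2) we may average $\sigma$ over independent random phases of the blocks, and so take $\sigma=\bigoplus_mt_m\sigma_m$. If the blocks have values $N^{(m)}$, Hölder's inequality gives
$$\sup_t\sum_mt_m^{1-\alpha}\big(N^{(m)}\big)^\alpha=\Big(\sum_mN^{(m)}\Big)^\alpha,$$
where $t$ runs over probability vectors. For $G=\bigoplus_mf_m$, it therefore suffices to sum the scalar case of (13) over $m$. ∎

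**Remark 1.** For $r=\lambda=1/2$ and noise without memory, (12) bounds the conditional max-entropy:
$$S_{1/2}(C|M)\ge\tfrac12S_{2/3}(A|M)+\tfrac12S_{2/3}(R)+n\log\tfrac{64}{27}.$$
The corresponding constant in (3) is $n\log2$.

## 7 Optimality of the conditional Rényi entropy power inequality

**Theorem 5** (Optimality of the constants). *For every $n\ge1$, $1/2\le r<1$ and $0<\lambda<1$, neither the constant in (11) nor the constant in (12) can be increased, even if $M_1$ is trivial.*

*Proof.* **The constant in (12).** The thermal state with covariance matrix $\nu\mathbb 1$ satisfies
$$\operatorname{tr}\rho^\alpha=\big[(\nu+\tfrac12)^\alpha-(\nu-\tfrac12)^\alpha\big]^{-n}=(1+o(1))\,\|g_\nu\|_\alpha^\alpha\qquad(\nu\to\infty).$$
Take the input with $\nu=tu$ and the noise $g_{tv}$. The output is thermal with $\nu=t\gamma$. By (4), the difference between the two sides of (12) tends to zero as $t\to\infty$.

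**The constant in (11).** Let $A$ be in the vacuum, so that $S_p(A)=0$. Let
$$G(\xi)=g_t(\xi)\,|\kappa\xi\rangle\langle\kappa\xi|,\qquad\kappa^2=\frac\lambda{1-\lambda}.$$
The marginal on $M_2$ is thermal with $\kappa^2t$ photons per mode. By (6),
$$S_q(R|M_2)\ge S(R)-S(M_2)\longrightarrow n\log\frac{1-\lambda}\lambda\qquad(t\to\infty).$$

A beam splitter maps $|\xi\rangle|\kappa\xi\rangle$ to $|\sqrt{1+\kappa^2}\,\xi\rangle|0\rangle$. Hence $\rho_{CM}$ is supported in the projection
$$\Pi=(1+\kappa^2)^n\int|\xi\rangle\langle\xi|\otimes|\kappa\xi\rangle\langle\kappa\xi|\,\mathrm d\xi,$$
which satisfies $\operatorname{tr}_C\Pi=(1+\kappa^{-2})^n\mathbb 1=\lambda^{-n}\mathbb 1$. For any state $\sigma$ on $M$, Hölder's inequality and the operator Jensen inequality $\Pi\sigma^\gamma\Pi\le(\Pi\sigma\Pi)^\gamma$ give
$$\big\|\rho_{CM}^{1/2}\sigma^\gamma\rho_{CM}^{1/2}\big\|_r\le\|\Pi\sigma^\gamma\Pi\|_{1/\gamma}\le(\operatorname{tr}\Pi\sigma\Pi)^\gamma=\lambda^{-n\gamma}.$$
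Thus $S_r(C|M)\le-n\log\lambda$. The claim follows from $-\log\lambda-(1-\lambda)\log\frac{1-\lambda}\lambda=h(\lambda)$. ∎

For $\alpha>1$ and a finite-dimensional memory, $N_\alpha$ is defined with an infimum over invertible states in place of the supremum. Again $S_\alpha=\gamma_\alpha^{-1}\log N_\alpha$.

**Theorem 6** (Failure above order one). *For every $n\ge1$, $1<r<\infty$ and $0<\lambda<1$, inequality (12) fails for some state in which $M_1$ is a qubit, $M_2$ is trivial and the noise is Gaussian.*

*Proof.* Fix $\theta>0$. Let $\sigma_0=\operatorname{diag}(e^\theta,e^{-\theta})/(2\cosh\theta)$, and let $X$ be the first Pauli matrix. For a bounded odd real function $\chi$ on $\mathbb R^{2n}$ and small $\varepsilon$, consider
$$F_{s,\chi}=g_s\,\sigma_0^{1/2}(\mathbb 1+\varepsilon\chi X)\,\sigma_0^{1/2}.$$
The function $Q_\alpha(F_{s,\chi}|\sigma)$ is smooth, even in $\varepsilon$, and within a factor $1+O(\varepsilon)$ of its value at $\varepsilon=0$, uniformly in $\sigma$. At $\varepsilon=0$ it has the unique minimizer $\sigma_0$ and diverges as $\sigma$ becomes singular. Its minimizers therefore converge to $\sigma_0$, and its minimum equals its value at $\sigma_0$ up to $o(\varepsilon^2)$. With $\delta=1-1/\alpha$, identity (8) gives
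$$\log N_\alpha(F_{s,\chi})=\log\|g_s\|_\alpha+\frac{\varepsilon^2}{2\cosh\theta}\cdot\frac{\sinh\delta\theta}{\sinh(1-\delta)\theta}\int\chi^2g_{s/\alpha}+o(\varepsilon^2).\tag{14}$$

Take $F=F_{|u|,\chi}$ and $f=g_{|v|}$. Then $f*F=F_{|\gamma|,\tilde\chi}$, where $\tilde\chi=\big(f*(\chi g_{|u|})\big)/g_{|\gamma|}$ is bounded and odd. Let $\chi$ run through symmetric truncations of $x_1$. Then $\tilde\chi\to\lambda x_1$, with a uniform linear bound.

Apart from the factor $1/(2\cosh\theta)$, the coefficients of $\varepsilon^2$ in (14) for the input at order $p$ and the output at order $r$ tend to $u^2m(|u|)$ and $u^2m(|\gamma|)$, where
$$m(\delta)=\exp\big[\ell(\delta\theta)-\ell((1-\delta)\theta)\big].$$
This function is strictly increasing. For a large truncation level and then a small $\varepsilon$, (4) and (14) therefore give
$$N_r(f*F)>e^{n\gamma c(r,\lambda)}N_p(F)\,\|f\|_q.\tag{15}$$

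To pass to a bosonic system, put $\rho^t=\int|tx\rangle\langle tx|\otimes F(x)\,\mathrm dx$ and $f^t=g_{t^2|v|}$. The maps $E\mapsto\int|z\rangle\langle z|\otimes E(z)\,\mathrm dz$ and $\rho\mapsto\langle z|\rho|z\rangle$ are positive, unital and trace preserving. They therefore contract the $\alpha$-norms, as in the Berezin–Lieb inequalities. They also commute with conjugation by operators on the memory. Hence
$$N_p(\rho^t)\le t^{2nu}N_p(F),\qquad\|f^t\|_q=t^{2nv}\|f\|_q,\qquad N_r(f^t\star\rho^t)\ge t^{2n\gamma}N_r(g_{1/t^2}*f*F).$$
The last factor tends to $N_r(f*F)$ by dominated convergence, since the minimizing states stay in a compact set of invertible matrices. So (15) holds for $f^t\star\rho^t$ when $t$ is large. Since $\gamma<0$, this contradicts (12). ∎

## 8 Applications

### 8.1 An entropy power form with a cross term

**Corollary 1.** *Let the noise be independent of $AM$, with finite second moments and finite entropy. Let $A$ have finite energy and let $S(M)<\infty$. Put $a=S(A|M)/n$ and $b=S(R)/n$. For $1/2\le r<1$,*
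$$\exp\frac{S_r(C|M)}n\ge\max_{0\le\kappa<1}\,(1-\kappa^2)^{\frac r{1-r}}\Big(e^a+e^b+2\kappa\,e^{(a+b)/2}\Big)>e^a+e^b .$$

Inequalities (3) and (6) give only the value at $\kappa=0$. A cross term of this form appears in the classical coupling inequality of Courtade and Liu [19].

*Proof.* Choose $\lambda$ and $w>0$ such that $e^a=ws_1$ and $e^b=ws_2$. This is possible because $s_1/s_2$ takes every positive value. Let $\kappa^2=uv/((1+u)(1+v))$. Then
$$\kappa\sqrt{s_1s_2}=uv,\qquad s_1+s_2+2uv=\gamma(1+\gamma),\qquad1-\kappa^2=\frac{1+\gamma}{(1+u)(1+v)}.$$
These identities show that $\kappa$ is a stationary point of the function being maximized. That function is strictly log-concave, so $\kappa>0$ is its unique maximizer. By (12), (6) and (2),
$$\frac{S_r(C|M)}n\ge\lambda a+(1-\lambda)b+c(r,\lambda)=\log\big(w\gamma(1+\gamma)\big)+\frac1\gamma\log(1-\kappa^2),$$
which is the logarithm of the maximum. ∎

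### 8.2 Conditionally independent inputs and the limit of order one

The following theorem shows that Theorem 4 contains the main result of [6]. It is not an independent proof of that result, because (DP) builds on [6]. The decomposition argument is that of Hayden, Jozsa, Petz and Winter [20], with their finite-dimensional tools replaced by the following two facts.

- **(a)** [21] Given a channel $\Phi$ and a state $\sigma$, there is a channel $\mathcal R$ such that $\mathcal R\Phi(\rho)=\rho$ whenever $D(\Phi\rho\|\Phi\sigma)=D(\rho\|\sigma)<\infty$.
- **(b)** (See [22].) If a channel on $M$ has a faithful invariant state, then $M=\bigoplus_jM_1^j\otimes M_2^j$ in such a way that all its Kraus operators have the form $\bigoplus_jK^j\otimes\mathbb 1$. Its invariant states have the form $\bigoplus_j\sigma_j\otimes\tau_j$, with fixed states $\sigma_j$.

**Theorem 7.** *Let $A$ have finite energy, and let $R$ have a density with finite second moments and finite entropy. Suppose that $S(M)<\infty$ and $I(A:R|M)=0$. Then the support of $\rho_M$ decomposes so that*
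$$\rho_{ARM}=\bigoplus_j\pi_j\,\rho_{AM_1^j}\otimes\rho_{RM_2^j}.\tag{16}$$
*Inequality (11) holds for each summand, and these inequalities imply (3).*

*Proof.* Restrict $M$ to the support of $\rho_M$. We have
$$0=I(A:R|M)=\int\rho_R(\xi)\big[D(\rho_{AM|\xi}\|\rho_{AM})-D(\rho_{M|\xi}\|\rho_M)\big]\,\mathrm d\xi .$$
Both terms are integrable, and their difference is nonnegative. By (a), a channel $\mathcal R:M\to AM$ maps $\rho_{M|\xi}$ to $\rho_{AM|\xi}$ for almost every $\xi$.

The channel $\operatorname{tr}_A\circ\,\mathcal R$ fixes $\rho_M$ and almost every $\rho_{M|\xi}$. By (b), $\rho_{M|\xi}=\bigoplus_j\sigma_j\otimes\tau_j(\xi)$. The components of the Kraus operators of $\mathcal R$ in a basis of $A$ are Kraus operators of $\operatorname{tr}_A\circ\,\mathcal R$. So $\mathcal R$ preserves the blocks and acts trivially on each $M_2^j$, which proves (16).

Each summand satisfies the same finiteness assumptions. The three conditional entropies in (3) are the $\pi$-averages of those of the summands. It therefore suffices to deduce (3) from (11) for a product state.

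Suppose first that $M$ is finite-dimensional. For $\gamma<1$, two applications of Hölder's inequality give
$$N_r(\rho_{CM})\le\sup_\sigma\operatorname{tr}\rho_{CM}^{1-\gamma}\sigma^\gamma\le\big\|\operatorname{tr}_C\rho_{CM}^{1-\gamma}\big\|_{1/(1-\gamma)}.$$
Since $C$ has finite energy, $\operatorname{tr}\rho_{CM}^{1-\gamma}<\infty$ for small $\gamma$. We may thus differentiate at $\gamma=0$, and the right side equals $1+\gamma S(C|M)+o(\gamma)$. Hence $\limsup_{r\to1}S_r(C|M)\le S(C|M)$. Together with (6) and (11), this gives (3).

For general memories, apply to $M_1$ and $M_2$ channels with finite-dimensional outputs that converge pointwise to the identity in trace norm. Call the resulting memory $M^{(k)}$. By data processing, the conditional entropies of the inputs do not decrease. By lower semicontinuity of the mutual information, $\limsup_kS(C|M^{(k)})\le S(C|M)$. So (3) passes to the limit. ∎

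## 9 Conclusion

For output orders in $[1/2,1)$, we have determined the best constants in the conditional Rényi entropy power inequality for additive noise channels whose two inputs, together with their memories, are independent. The classical reverse Young constant survives arbitrary entanglement between the signal and a memory. Quantum side information on the noise reduces it to the constant of the entropy power inequality.

Two ranges remain open. Above order one, Theorem 6 excludes the classical constant, and we do not know the optimal one. Below order $1/2$, the properties (P1) and (P2) on which our transfer lemma rests are no longer available.
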